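\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\curv}{curv}

\begin{document}
\title{Provable Equivalence and the Limits of Verified Compression of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
A compressed neural network (NN) can inherit guarantees from the original once the two are proven $\epsilon$-equivalent. Existing verifiers either need NNs with similar weights or may take exponential time. Worst-case hardness does not explain this trade-off, and it leaves open whether NNs can be compressed in a way that makes the proof easy.

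We answer both questions for two classes of wide NNs of any constant depth. Our lower bounds apply to every sound proof system, under hypotheses from proof complexity. First, we characterize provable equivalence for randomly wired sparse NNs with arbitrary weights. If random 3-CNFs have no short refutations, a small tolerance is provable exactly when the NNs are close and their third-order interactions are close. One polynomial-time verifier then matches all proof systems up to a polynomial change of $\epsilon$. Second, verified compression of such NNs saves at most a constant factor, although random pruning saves a polynomial factor. Third, under a hypothesis on learning with errors, we treat randomly perturbed fully connected NNs with $d$ inputs and polynomial width $n$. They have equivalent students of $O(d^7)$ bits, but under a curvature condition every provably equivalent student needs more than $n$ bits.
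\end{abstract}

\section{Introduction}
Neural networks (NNs) are routinely pruned, quantized or distilled before deployment. In a safety-critical setting, the small NN (the \emph{student}) should come with a proof that it behaves like the large one (the \emph{teacher}).
Teuber et al.~\cite{teuber21} showed that this $\epsilon$-equivalence problem is coNP-complete, and adapted Geometric Path Enumeration (GPE) to it. Their evaluation exposes a trade-off. Differential verification~\cite{reludiff} is fast when the weights have only been truncated, but times out on retrained NNs. Mixed integer programming~\cite{buning} and GPE accept any pair of NNs, but rely on case splits whose number can grow exponentially.

Worst-case hardness does not tell us whether this trade-off is inherent. Hard pairs are assembled from logical gadgets. In compression, the teacher is an ordinary NN and the student is ours to choose. One may therefore hope for a better abstraction, a better refinement heuristic, or a compression method designed together with its verifier. In this work we bound what all such improvements can achieve.

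\subsection{Contribution}
We consider NNs with $d$ inputs, constant depth and width $n=\Theta(d^\alpha)$, where $\alpha>1$. Our lower bounds are conditional on the hypotheses in Section~\ref{sec:hyp}, and they hold for every sound proof system.
\begin{itemize}
\item[(C1)] We characterize the provable equivalences between randomly wired sparse NNs, simultaneously for all weights. We give a polynomial-time verifier that is optimal up to a polynomial change of $\epsilon$ (Theorem~\ref{thm:char}).
\item[(C2)] We show that a sparse teacher with substantial third-order interactions has no provably equivalent student of $o(n\log d)$ bits, whatever the student's architecture (Theorem~\ref{thm:sparse}). Without a proof, $O(d\log d)$ bits suffice.
\item[(C3)] We prove a corresponding bound for fully connected teachers with arbitrary bounded weights plus random noise (Theorem~\ref{thm:dense}). Here the price of a proof can be an arbitrarily large power of $d$.
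\item[(C4)] For sparse NNs with one hidden layer and evenly spread weight changes, we show that the least provable tolerance is proportional to the mean absolute weight difference (Corollary~\ref{cor:weights}). This is the quantity that Teuber et al.\ linked to the performance of differential verification.
\end{itemize}

\subsection{Overview}
Section~\ref{sec:prelim} introduces the NN classes, the hypotheses and related work, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:reduction} turns equivalence proofs into refutations of random linear equations. We apply this reduction to sparse NNs in Section~\ref{sec:sparse} and to fully connected NNs in Section~\ref{sec:dense}. The appendix contains the remaining proofs.

\section{Preliminaries \& Related Work}
\label{sec:prelim}

\subsection{Feed-Forward NNs}
All NNs have rational parameters, the activation $\sigma(z)=\max(0,z)$, one output, and the input space $\cI=[-1,1]^d$. We write $g_\cR$ for the function of an NN $\cR$ and $|\cR|$ for the number of bits in its weighted edge list. We put $\norm{f}=\max_{x\in\cI}|f(x)|$. Asymptotics refer to $d\to\infty$, and \emph{w.h.p.} means with probability $1-o(1)$.

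\begin{definition}[Sparse NN]
A $K$-sparse architecture consists of $n$ sets $F_1,\dots,F_n$ of \emph{ports}, called \emph{fields}. Each field has at most $K$ ports, and each port lies in at most $K$ fields. A \emph{wiring} $\omega$ attaches each port to an input coordinate. An NN on this architecture has the form
\[
g(x)=\frac1n\sum_{j=1}^n g_j\big((x_{\omega(e)})_{e\in F_j}\big),
\]
where each \emph{term} $g_j$ is a subnetwork of at most $K$ neurons. It is \emph{normalized} if each $g_j$ is bounded by $1$ in absolute value and is $1$-Lipschitz for the maximum norm on $[-1,1]^{F_j}$.
\end{definition}

This covers every NN of constant depth whose hidden neurons have bounded fan-in and fan-out. The ports are the incoming edges of the first layer, and the terms correspond to the last hidden layer. We fix the architecture and wire the ports independently and uniformly. The weights may depend on the wiring in any way, so all training methods are covered. Random sparse connectivity fixed before training is used, for example, in LogicNets~\cite{logicnets}. Two independently wired NNs can be placed on the disjoint union of their architectures.

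\begin{definition}[Fully Connected NN]
A fully connected NN with $L$ hidden layers of width $n$ computes
\[
z^1=W^0x+b^1,\qquad z^{l+1}=\tfrac1nW^l\sigma(z^l)+b^{l+1},
\]
with output $z^{L+1}$ and all parameters in $[-1,1]$. Given a \emph{base} NN with parameters in $[-1+\rho,1-\rho]$, its \emph{$\rho$-perturbation} adds to each parameter an independent uniform element of $2^{-d}\mathbb{Z}\cap[-\rho,\rho]$.
\end{definition}

\subsection{Proving NN Equivalence}
Two NNs $\cR,\cT$ are \emph{$\epsilon$-equivalent}~\cite{buning,reludiff} if $\norm{g_\cR-g_\cT}<\epsilon$.

\begin{definition}[Provability]
A \emph{proof system} for a class of claims is a polynomial-time algorithm that reads a claim and a string and accepts only if the claim is true. Given also a constant $c_0$, a claim is \emph{provable} if it is accepted with some string such that the total length is at most $d^{c_0}$.
\end{definition}

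Our lower bounds hold for each fixed proof system and each $c_0$. They cover every sound polynomial-time verifier. They also cover GPE with an oracle for its refinement decisions, as considered in~\cite{teuber21}, since the oracle's answers can be put into the string. The time spent finding the student or the proof is unrestricted.

Known hardness results for equivalence concern the worst case. Besides $\epsilon$-equivalence, top-1 equivalence is coNP-complete~\cite{teuber25}, and enumerating linear regions is essentially optimal for related problems under the Exponential Time Hypothesis~\cite{froese}. Soltanalian~\cite{soltanalian} showed that specially constructed verification instances stay hard under parameter noise. These results fix the instance to be verified, so they do not rule out a well-chosen student. Conversely, many results show that wide NNs have small students, from the sampling argument of Maurey and Barron~\cite{barron} to recent width-independent bounds~\cite{wang,rauchwerger}. We ask whether such students can be certified in time polynomial in $d$.

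\subsection{Refuting Random Constraints}
\label{sec:hyp}
If $\mathrm{NP}=\mathrm{coNP}$, all true equivalences have short proofs. Some hypothesis is thus unavoidable. For sparse NNs we use a nondeterministic form of Feige's hypothesis~\cite{feige}, with a fixed exponent $1<\beta<1.4$.

\begin{hypothesis}[Random 3-SAT]
\label{hyp:sat}
In every proof system, the unsatisfiability of a random 3-CNF with $d$ variables and $\lceil d^\beta\rceil$ clauses is provable with probability $o(1)$.
\end{hypothesis}

Short refutations are known from about $d^{1.4}$ clauses on~\cite{fko}. The hypothesis is a theorem for resolution~\cite{bw} and for low-degree sum-of-squares proofs~\cite{schoenebeck}.

We work with linear equations modulo $1$. An \emph{equation} consists of a row $A_i\in\mathbb{Q}^\kappa$ and a right-hand side $b_i\in\{0,1\}$. A vector $s\in\{0,1\}^\kappa$ \emph{satisfies} it if $A_i\cdot s-b_i/2$ is within $1/8$ of an integer. For half-integral rows this is an XOR constraint. A system is \emph{$k$-refutable} if the claim ``every $s$ violates at least $k$ equations'' is provable.

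\begin{definition}[Hard Rows]
Let $N=N(d)\to\infty$. A distribution $\cA=\cA_d$ of rows is \emph{$N$-hard} if, for all constants $C\in\mathbb{N}$ and $\eta>0$ and every proof system, $CN$ independent rows with uniform right-hand sides are $\eta N$-refutable with probability $o(1)$.
\end{definition}

\begin{hypothesis}[Learning with Errors]
\label{hyp:lwe}
Let $\kappa=\lfloor d^\gamma\rfloor$ for a constant $\gamma>0$, and let $q=2\kappa^2$. The uniform distribution on $\{0,\frac1q,\dots,\frac{q-1}q\}^\kappa$ is $N$-hard whenever $d\le N\le d^{O(1)}$.
\end{hypothesis}

This is a nondeterministic form of learning with errors (LWE) with binary secrets, constant relative noise and a small fraction of outliers. Chen and Li~\cite{chenli} use an assumption of this kind with different parameters. We need Hypothesis~\ref{hyp:lwe} only for Theorem~\ref{thm:dense}.

The closest technical work concerns range avoidance, where a random string is a solution but no solution can be certified~\cite{chenli,rwz}. Li, Ren and Zhong~\cite{lrz} use Pajor's lemma to pass from random right-hand sides to all right-hand sides. Lemma~\ref{lem:all} is an adaptation of their argument. The idea of exploiting many inputs with the same compressed image is due to Fortnow and Santhanam~\cite{fs}.

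We use two standard results. \emph{Pajor's lemma}~\cite{pajor} states that a set $B\subseteq\{0,1\}^N$ shatters at least $|B|$ subsets of the coordinates. Here $X$ is shattered if the restriction of $B$ to $X$ is all of $\{0,1\}^X$. Next, for a rational matrix $B$ let $\norm{B}_*$ be the maximum of $y^\top By'$ over $\norm{y}_\infty,\norm{y'}_\infty\le1$. By Grothendieck's inequality, semidefinite programming computes in polynomial time a number $U(B)$ with $\norm{B}_*\le U(B)\le2\norm{B}_*$~\cite{alonnaor}.

\section{NN Compression and Provability}
\label{sec:results}
For sparse NNs, provability is governed by the following quantity.

\begin{definition}[Third-Order Interaction]
For $x,x'\in\cI$ and a set $Y$ of coordinates, let $x^Y$ agree with $x'$ on $Y$ and with $x$ elsewhere. For $|S|=3$ put
\begin{align*}
\Delta_Sf(x,x')&=\tfrac18\sum_{Y\subseteq S}(-1)^{|Y|}f(x^Y),\\
I(f)&=\max_{x,x'\in\cI}\sum_{|S|=3}|\Delta_Sf(x,x')|.
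\end{align*}
\end{definition}

Terms that read different inputs can cancel in $\norm{f}$, but not in $I(f)$.

\begin{theorem}[Characterization of Provable Equivalence]
\label{thm:char}
Assume Hypothesis~\ref{hyp:sat} and $1<\alpha<\beta$. There are $c,C>0$, depending only on $K$, such that for each $\tau\in(0,1]$ the following holds w.h.p.\ over the wiring. For all normalized NNs $\cR,\cT$ on the architecture, with $f=g_\cR-g_\cT$:
\begin{itemize}
\item[(a)] If $\norm{f}+I(f)\ge\tau$, then $\epsilon$-equivalence is not provable for any $\epsilon\le c\tau^4$.
\item[(b)] If $\norm{f}+I(f)\le\tau$, then the polynomial-time verifier of Section~\ref{sec:verifier} proves $\epsilon$-equivalence for $\epsilon=C\tau^{1/(K+3)}$.
\end{itemize}
Part (b) does not use the hypothesis.
\end{theorem}

The next two theorems allow the student to be any NN.

\begin{theorem}[No Verified Compression of Sparse NNs]
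\label{thm:sparse}
Assume Hypothesis~\ref{hyp:sat} and $1<\alpha<\beta$. There is $c>0$, depending only on $K,\alpha,\beta$, such that for each $\tau\in(0,1]$ the following holds w.h.p.\ over the wiring. If $\cR$ is any normalized NN on the architecture with $I(g_\cR)\ge\tau$, then every NN $\cT$ that is provably $\epsilon$-equivalent to $\cR$ for some $\epsilon\le c\tau^4$ satisfies
\[
|\cT|\ge c\tau^4\,n\log d.
\]
\end{theorem}

For a fully connected NN $\cR$, let $F(h)$ be the output as a function of the first-layer activations $h\in\mathbb{R}^n$. On the axis $x=te_1$, first-layer neuron $i$ has preactivation $z_i(t)=u_it+b_i$. If $u_i\neq0$, it switches at $t_i=-b_i/u_i$. Let $\gamma_i(t)=\partial_iF(\sigma(z(t)))$, computed by the chain rule with $\sigma'(0)=0$. The \emph{curvature}
\[
\curv(\cR)=\sum_{i:\,u_i\ne0,\ |t_i|\le1/2}|u_i\,\gamma_i(t_i)|
\]
adds up the changes of slope that the first layer causes along a segment. It is bounded below if a constant fraction of the first-layer neurons switch on the segment and each changes the slope by $\Omega(1/n)$.

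\begin{theorem}[Verified Students of Fully Connected NNs]
\label{thm:dense}
Assume Hypothesis~\ref{hyp:lwe}. Fix $\alpha>1$, $L\ge1$, $\rho,\tau\in(0,1)$, $\delta\in(0,\frac15]$ and $C>0$. For every base NN, its $\rho$-perturbation $\cR$ has the following property w.h.p. If $\curv(\cR)\ge\tau$, then every NN $\cT$ that is provably $\epsilon$-equivalent to $\cR$ for some $\epsilon\le d^{-\delta}$ satisfies
\[
|\cT|\ge C\,n\log d.
\]
\end{theorem}

Both theorems need a condition on the teacher, since the zero NN is easy to compress. The next statement, proved in Appendix~\ref{apx:students}, shows that the lower bounds come from the demand for a proof.

\begin{proposition}[Small Students Exist]
\label{prop:students}
(a) A normalized sparse NN with $O(\log d)$-bit parameters has size $O(n\log d)$. For each constant $\epsilon>0$ it has an $\epsilon$-equivalent student of size $O(d\log d)$.

(b) Let $\epsilon=d^{-\delta}$ with $0<\delta\le\frac15$. A fully connected NN of polynomial size has an $\epsilon$-equivalent student of size $O(d^7)$. In a suitable proof system it has a provably $\epsilon$-equivalent student of size $O(nd^3)$.
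\end{proposition}

Thus Theorem~\ref{thm:sparse} is tight up to a constant factor, and Theorem~\ref{thm:dense} has the optimal exponent of $n$.

\section{From Equivalence Proofs to Refutations}
\label{sec:reduction}
Throughout this section, $A=(A_1,\dots,A_n)$ is a list of independent rows from a distribution $\cA$.

\subsection{Arbitrary Right-Hand Sides}
The weights of an NN will determine the right-hand sides of a system. As we do not control the weights, we need hardness for all right-hand sides at once.

\begin{lemma}[after Li, Ren and Zhong~\cite{lrz}]
\label{lem:all}
Let $\cA$ be $N$-hard and $\eta>0$. W.h.p., a list of $N$ independent rows is not $\eta N$-refutable for any right-hand side.
\end{lemma}
\begin{proof}
Call a list \emph{weak} if it is $\eta N$-refutable for some right-hand side. Suppose this has probability at least $p>0$ for infinitely many $d$. Choose $t$ with $(1-p)^t\le\frac14$, and draw $N'=4tN$ rows. Let $B\subseteq\{0,1\}^{N'}$ contain the right-hand sides for which no subsystem of $N$ equations is $\eta N$-refutable. A set shattered by $B$ contains no weak sublist.

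A uniformly random set $X$ of positions has at least $tN$ elements w.h.p. Its first $tN$ elements form $t$ independent lists. Over the rows and $X$, the probability that $X$ is shattered is therefore at most $\frac14+o(1)$. By Pajor's lemma, $\E|B|/2^{N'}\le\frac14+o(1)$.

Now consider the proof system that selects a subsystem and refutes it. In it, a random system of $N'$ equations is $\eta N$-refutable with probability at least $\frac34-o(1)$. This contradicts hardness.
\end{proof}

\subsection{Probes and Readings}
\begin{definition}[Probe and Reading]
A \emph{probe} consists of a rational \emph{scale} $\Gamma>0$ and real functionals $P_s$, for $s\in\{0,1\}^\kappa$, with $|P_s(f)-P_s(f')|\le\norm{f-f'}$. A \emph{reading} of $f$ with rows $A$ consists of rationals $v_1,\dots,v_n,\zeta$ such that $|v_i|\le\Gamma/n$ and
\begin{equation}
\Big|P_s(f)-\sum_{i=1}^nv_i\cos(2\pi A_i\cdot s)\Big|\le\zeta\quad\text{for all }s.
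\label{eq:reading}
\end{equation}
Its \emph{margin} is $(\frac12\sum_i|v_i|-\zeta)/\Gamma$.
\end{definition}

In each application, probes are described by strings, and we give a proof system for the claim~\eqref{eq:reading}. A reading is \emph{certified} if this claim is provable.

A reading determines equations: put $b_i=0$ if $v_i\ge0$ and $b_i=1$ otherwise. The $i$-th summand in~\eqref{eq:reading} is at least $|v_i|/2$ if $s$ satisfies equation $i$, and at least $-|v_i|$ in any case. Hence, if the margin is at least $\mu$ and $s$ violates at most $k$ equations, then
\begin{equation}
P_s(f)\ge\Big(\mu-\frac{3k}{2n}\Big)\Gamma.
\label{eq:key}
\end{equation}
With the opposite right-hand sides, the same bound holds for $-P_s(f)$.

\begin{lemma}[Unprovable Differences]
\label{lem:diff}
Let $\cA$ be $n$-hard and $\mu>0$. Suppose that all described probes satisfy $P_s(0)=0$. W.h.p.\ over $A$, if $g_\cR-g_\cT$ has a certified reading with rows $A$, scale $\Gamma$ and margin at least $\mu$, then $\epsilon$-equivalence of $\cR$ and $\cT$ is not provable for any $\epsilon\le\mu\Gamma/2$.
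\end{lemma}
\begin{proof}
Such an equivalence gives $P_s(g_\cR-g_\cT)<\mu\Gamma/2$ for all $s$. By~\eqref{eq:key}, every $s$ violates more than $\mu n/3$ equations. The certified reading and the equivalence proof together form a short proof of this fact. Lemma~\ref{lem:all} excludes such proofs w.h.p.
\end{proof}

\subsection{Eliminating the Student}
An arbitrary student need not have a reading. We remove it from the argument by finding two teachers with the same student. One such pair refutes too few equations, so we pack many pairs into a common pool of rows.

\begin{lemma}[Student Elimination]
\label{lem:student}
Let $\mu>0$, let $M\to\infty$ be polynomially bounded, and let $\cA$ be $nM$-hard. Let $\cP$ be a set of at most $2^n$ probes, chosen independently of $A$. W.h.p.\ over $A$, uniformly in $\cP$, there are no NNs $\cR,\cT$ such that
\begin{itemize}
\item[(i)] $g_\cR$ has a certified reading with rows $A$ and margin at least $\mu$ under a probe in $\cP$, say of scale $\Gamma$;
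\item[(ii)] $\cR,\cT$ are provably $\epsilon$-equivalent for some $\epsilon\le\mu\Gamma/2$;
\item[(iii)] $|\cT|\le\frac{\mu}{16}n\log_2M$.
\end{itemize}
\end{lemma}
\begin{proof}
Call $A$ \emph{good} if such NNs exist. Suppose that, for some sequence of sets $\cP$ and infinitely many $d$, this has probability at least $2p>0$. Draw a pool of independent rows $A_{i,m}$ with $i\le n$ and $m\le M$. A \emph{choice} $J\in\{1,\dots,M\}^n$ selects the list $(A_{i,J_i})_i$, which has the distribution of $A$. With probability at least $p$, at least $pM^n$ choices are therefore good. Fix such a pool, and fix witnesses for each good choice. Its \emph{label} is the pair consisting of its probe and its student.

Put $\theta=\mu/8$. We perform $\lfloor p\theta M/4\rfloor$ rounds. Each round selects two good choices and then marks their pool positions as used.

\emph{Selecting a pair.} For each $i$, at most $p\theta M/2$ positions $(i,m)$ are used. By Markov's inequality, at most $\frac p2M^n$ choices contain more than $\theta n$ used positions. Discard these. At least $\frac p2M^n$ good choices remain, and there are at most $2^{n+1}M^{\theta n/2}$ labels. Some label is thus shared by at least
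\[
\tfrac p4\,2^{-n}M^{(1-\theta/2)n}
\]
remaining choices. For large $d$ this exceeds $2^nM^{(1-\theta)n}$, which bounds the number of choices that agree with a given one in more than $\theta n$ places. So there are remaining choices $J,J'$ with the same label that agree in at most $\theta n$ places.

Call a position of $J$ or $J'$ \emph{private} if it is unused and belongs to only one of them. Of the $2n$ entries of $J$ and $J'$, all but at most $4\theta n$ are private.

\emph{Refuting the private rows.} Let $\cR,\cR'$ be the two teachers. They share a student, so $\norm{g_\cR-g_{\cR'}}<\mu\Gamma$. Give the private rows of $J$ the right-hand sides determined by the reading of $g_\cR$. Give those of $J'$ the opposite of the right-hand sides determined by the reading of $g_{\cR'}$. If $s$ violates $k$ private equations, then~\eqref{eq:key} for the common probe gives
\[
\mu\Gamma>P_s(g_\cR)-P_s(g_{\cR'})\ge\Big(2\mu-\frac{3(4\theta n+k)}{2n}\Big)\Gamma.
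\]
Hence $k>\mu n/6$.

\emph{Combining the rounds.} Different rounds have disjoint private positions. Give all other rows the right-hand side $0$. Every $s$ then violates at least $\lfloor p\theta M/4\rfloor\mu n/6=\Omega(nM)$ equations of the pool.

The choices, NNs, certified readings and equivalence proofs of all rounds form a proof of this fact of polynomial length. Its checker verifies the subproofs, the equality of labels, the disjointness, the right-hand sides and the arithmetic above. It does not need to know $\cP$. Such a proof exists with probability at least $p$, which contradicts Lemma~\ref{lem:all} for $N=nM$.
\end{proof}

\section{Equivalence of Sparse NNs}
\label{sec:sparse}
Partition the input coordinates into the $m$ residue classes modulo a constant $m$. For a triple $V=(V_1,V_2,V_3)$ of distinct classes, listed in increasing order, let $\cA_V$ be the distribution of the row $\frac12(e_{a_1}+e_{a_2}+e_{a_3})\in\mathbb{Q}^d$, with $a_i$ independent and uniform in $V_i$.

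\subsection{Lower Bounds}
The first lemma is Feige's XOR principle~\cite{feige}. We include its proof.

\begin{lemma}
\label{lem:xor}
Under Hypothesis~\ref{hyp:sat}, $\cA_V$ is $N$-hard whenever $N/d\to\infty$ and $N=o(d^\beta)$.
\end{lemma}
\begin{proof}
The conditions on $N$ are invariant under constant factors, so it suffices to consider systems of $N$ equations. W.h.p.\ the random formula has at least $N$ clauses with one variable in each $V_i$. Take the first $N$, and write their literals as $\ell_1,\ell_2,\ell_3\in\{\pm1\}$, with $1$ for true. The constraints $\ell_1\ell_2\ell_3=1$ form a system with independent rows from $\cA_V$ and uniform right-hand sides.

A satisfied clause has $(1-\ell_1)(1-\ell_2)(1-\ell_3)=0$, that is,
\[
1-\ell_1\ell_2\ell_3=\ell_1+\ell_2+\ell_3-\ell_1\ell_2-\ell_1\ell_3-\ell_2\ell_3.
\]
Write the sum of the right sides as $(1,x)^\top B(1,x)$ for $x\in\{\pm1\}^d$. A satisfying assignment then violates at most $U(B)/2$ of the XOR constraints.

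For fixed sign vectors $y,y'$, the value $y^\top By'$ is a sum of $N$ independent, bounded variables of mean zero. Hoeffding's inequality and a union bound give $U(B)=O(\sqrt{Nd})=o(N)$ w.h.p. An $\eta N$-refutation of the system, together with the computation of $U(B)$, therefore refutes the formula.
\end{proof}

\begin{lemma}[Readings of Sparse NNs]
\label{lem:sparse}
For each $\tau\in(0,1]$ there are $m$, a number $\mu\ge c_K\tau^4$ with $c_K>0$, and lists $A^V\sim\cA_V^n$ coupled with the wiring, such that the following holds w.h.p. Let $f$ be an NN on the architecture, or a difference of two, whose terms are bounded in absolute value by $\Gamma>0$. Let $f$ and $\Gamma$ have polynomial size, and let $I(f)\ge\tau\Gamma$. Then, for some $V$, $f$ has a certified reading with rows $A^V$ and margin at least $\mu$, under a linear probe of scale $K\Gamma$. For normalized NNs and $\Gamma=1$, the probe can be taken from a fixed set of size $2^{O(d)}$.
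\end{lemma}
\begin{proof}
Let $m=\lceil24K^9/\tau\rceil$. Let $F_j^+$ be the union of the fields that meet $F_j$, so $|F_j^+|\le K^3$. Call term $j$ \emph{regular} if the ports of $F_j^+$ are wired to pairwise different classes. A term is irregular with probability at most $K^6/m$, and this event depends on only $O(1)$ of the other such events. By Chebyshev's inequality, w.h.p.\ there are $n_0\le2K^6n/m$ irregular terms.

\emph{Rows.} Fix $V$. A regular term that reads all three classes has exactly one port in each. The port triples of two such terms $j,l$ are equal or disjoint. Indeed, if they meet, then $F_l\subseteq F_j^+$, and $F_j^+$ has at most one port per class. Condition on the classes of all ports. The distinct port triples are then wired independently and uniformly into $V_1\times V_2\times V_3$. Take one row for each, and add independent rows until there are $n$. The resulting list $A^V$ has distribution $\cA_V^n$.

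\emph{Probe.} Choose $x,x'$ with $\sum_S|\Delta_Sf(x,x')|\ge\tau\Gamma/2$. Polynomially many bits suffice, since the terms have Lipschitz constants of at most $2^{\mathrm{poly}(d)}$. In the normalized case, moving $x,x'$ by $h$ in the maximum norm changes the sum by at most $K^3h$. A grid of constant mesh then suffices, which gives $2^{O(d)}$ probes.

For $s\in\{0,1\}^d$, let $x(s)_a=x'_a$ if $a\in V_1\cup V_2\cup V_3$ and $s_a=1$, and let $x(s)_a=x_a$ otherwise. For $Y\subseteq\{1,2,3\}$, let $s^Y$ be $s$ with all bits in $\bigcup_{i\in Y}V_i$ flipped. Define
\[
P_s(f)=\tfrac18\sum_{Y\subseteq\{1,2,3\}}(-1)^{|Y|}f(x(s^Y)).
\]
This functional vanishes on every term that misses one of the three classes. On a regular term $f_j$ that reads the inputs $S=\{a_1,a_2,a_3\}$ from these classes, it equals
\[
(-1)^{s_{a_1}+s_{a_2}+s_{a_3}}\,\Delta_Sf_j(x,x').
\]
The sign is $\cos(2\pi A^V_i\cdot s)$ for the row $i$ of this term.

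\emph{Reading.} Let $v_i$ be the sum of $\frac1n\Delta_Sf_j(x,x')$ over the regular terms with row $i$. There are at most $K$ such terms, so $|v_i|\le K\Gamma/n$. The added rows get $v_i=0$. Let $\zeta$ be $\Gamma/n$ times the number of irregular terms that read all three classes. This is a reading. It is certified by evaluating each term at its at most $2^K$ relevant arguments.

A term reads at most $K^3$ triples of inputs and at most $K^3$ triples of classes. Summing over $V$ gives
\begin{align*}
\sum_V\Big(\tfrac12\sum_i|v_i|-\zeta\Big)
&\ge\tfrac12\Big(\frac{\tau\Gamma}2-\frac{K^3n_0\Gamma}{n}\Big)-\frac{K^3n_0\Gamma}{n}\\
&\ge\frac{\tau\Gamma}4-\frac{3K^9\Gamma}m\ge\frac{\tau\Gamma}8.
\end{align*}
Some $V$ therefore has margin at least $\mu=\tau/(8Km^3)$.
\end{proof}

Combine Lemmas~\ref{lem:diff}, \ref{lem:xor} and~\ref{lem:sparse} with a union bound over the constantly many $V$. W.h.p., for all pairs whose difference $f$ has terms bounded by $\Gamma$ as in Lemma~\ref{lem:sparse},
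\begin{equation}
I(f)\ge\tau\Gamma\ \Longrightarrow\ \text{no }\epsilon\le\tfrac12c_K\tau^4\Gamma\text{ is provable.}
\label{eq:scaled}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:char}(a)]
If $\norm f\ge\tau/2$, the claim follows from soundness. Otherwise $I(f)\ge\tau/2$, and we apply~\eqref{eq:scaled} with $\Gamma=2$ and $\tau/4$ in place of $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Take $M=\lceil d^{(\beta-\alpha)/2}\rceil$. By Lemma~\ref{lem:xor}, each $\cA_V$ is $nM$-hard. Only teachers of polynomial size occur in provable claims. For each such teacher with $I(g_\cR)\ge\tau$, Lemma~\ref{lem:sparse} supplies a reading of margin $\mu\ge c_K\tau^4$ under one of $2^{O(d)}\le2^n$ probes. Apply Lemma~\ref{lem:student} to each list $A^V$.
\end{proof}

\subsection{A Matching Verifier}
\label{sec:verifier}
The verifier bounds the interactions of order at least three separately, as in differential verification. It bounds all other interactions jointly by one semidefinite program. This treatment of pairwise terms follows the approach for binary constraint problems~\cite{alonnaor,hastad}.

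\begin{proof}[Proof of Theorem~\ref{thm:char}(b)]
The verifier first checks that the NNs are normalized, by enumerating the linear pieces of each term. Let $Q=\lceil\tau^{-1/(K+3)}\rceil$, and let $Z$ be the set of midpoints of $Q$ equal subintervals of $[-1,1]$. Then $\norm f\le2/Q+\max_{Z^d}|f|$.

Let $\E_a$ average over $x_a\in Z$. On $Z^d$ we have the Hoeffding decomposition
\[
f=\sum_Sf^S,\qquad f^S=\prod_{a\in S}(1-\E_a)\prod_{a\notin S}\E_a\,f.
\]
A component $f^S$ vanishes unless some term reads all of $S$, so the decomposition is computable in polynomial time. Put $H=\sum_{|S|\ge3}\max|f^S|$. With the one-hot encoding $e(x)\in\{0,1\}^{d\times Q}$, write
\[
g=\sum_{|S|\le2}f^S=g_0+\ell\cdot e(x)+e(x)^\top Be(x).
\]
Here $\ell$ has blocks $f^{\{a\}}$, and the symmetric matrix $B$ has off-diagonal blocks $f^{\{a,a'\}}/2$ and zero diagonal blocks. The verifier outputs the sound bound
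\begin{equation}
\norm f\le2/Q+H+|g_0|+\norm\ell_1+U(B).
\label{eq:verifier}
\end{equation}

We first estimate $H$. The probability that some two disjoint fields read three common inputs is $O(n^2/d^3)=o(1)$. So w.h.p.\ each triple $S_0$ is read by at most $K^2$ terms, and lies in at most $K^22^K$ sets $S$ with $f^S\ne0$. For independent uniform $x,x'\in Z^d$,
\[
\prod_{a\in S_0}(1-\E_a)f(x)=8\,\E_{x'}\Delta_{S_0}f(x,x').
\]
Each $\E_a$ has norm $1$ on $L^1$, and each $1-\E_a$ has norm at most $2$. For $S\supseteq S_0$ with $|S|\le K$ it follows that
\[
\max|f^S|\le Q^K\,\E|f^S|\le(2Q)^K\,\E|\Delta_{S_0}f(x,x')|.
\]
Hence $H\le K^2(4Q)^KI(f)$.

Now let $G=\max_{Z^d}|g|\le\norm f+H$. Given $y\in[-1,1]^{d\times Q}$, let $\bar y_a$ be the mean of its block $a$. Draw the $x_a$ independently with
\[
\Pr[x_a=z]=\frac1Q+\frac{y_{a,z}-\bar y_a}{2Q}.
\]
Every component has mean zero in each of its variables, so
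\[
\E\,g=g_0+\frac{\ell\cdot y}{2Q}+\frac{y^\top By}{4Q^2}.
\]
Using $0$, $y$ and $-y$, we get $|g_0|\le G$, $\norm\ell_1\le2QG$ and $|y^\top By|\le8Q^2G$. Polarization gives $\norm B_*\le16Q^2G$. The right side of~\eqref{eq:verifier} is thus at most $2/Q+O(Q^{K+2}\tau)=O(\tau^{1/(K+3)})$.
\end{proof}

\subsection{Truncated and Retrained NNs}
For one hidden layer, the results can be stated in terms of weights. Let the fields be disjoint and of size $K$. For $\theta=(w,b)$ write $\sigma_\theta(z)=\sigma(w\cdot z+b)$. Fix a compact set $\Theta$ of vectors with $\norm\theta_1\le1$ such that $w$ has at least three nonzero entries and $\{w\cdot z+b=0\}$ meets $(-1,1)^K$. A \emph{$\Theta$-NN} has terms $\pm\sigma_{\theta_j}$ with $\theta_j\in\Theta$.

\begin{corollary}[Weight Differences]
\label{cor:weights}
Assume Hypothesis~\ref{hyp:sat} and $1<\alpha<\beta$. There are $c,\eta_0>0$, depending only on $\Theta$, such that for each $\tau\in(0,1]$, w.h.p.\ every $\Theta$-NN $\cR$ satisfies the following.
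\begin{itemize}
\item[(a)] $I(g_\cR)\ge c$, so Theorem~\ref{thm:sparse} applies to $\cR$.
\item[(b)] Let $\cT$ arise by changing each $\theta_j$ by a vector of $\ell_1$-norm $\eta_j\le\eta_0$, with mean $\bar\eta\ge\tau\max_j\eta_j>0$. The triangle inequality proves every $\epsilon>\bar\eta$, and no $\epsilon\le c\tau^4\bar\eta$ is provable.
\item[(c)] If $\cT$ is any $\Theta$-NN on a second, independent wiring, no $\epsilon\le c$ is provable.
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{apx:weights}. Parts (b) and (c) hold however small the true distance of the NNs is.

\section{Extending the Bound to Fully Connected NNs}
\label{sec:dense}
A fully connected NN has no random wiring, so the rows must come from its weights. We outline the idea here and prove Theorem~\ref{thm:dense} in Appendix~\ref{apx:dense}.

Shift the axis $te_1$ by a small multiple of $s\in\{0,1\}^\kappa$, placed in $\kappa$ other coordinates. This moves the switching point of each first-layer neuron by a linear function of $s$. Integrating against a rapidly oscillating kernel turns each switching point into a cosine, in which only the fractional parts of the scaled weights matter. The noise makes these almost uniform. Such use of fractional parts is familiar from work on continuous LWE~\cite{clwe,gvv}.

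The later layers also switch along the line, and their contribution can be as large as the signal. We show that it hardly depends on the noise in the $\kappa$ chosen columns. It can therefore be included in the probe as an offset, and it cancels when Lemma~\ref{lem:student} compares two teachers.

\subsection{Limitations of the Results}
The lower bounds are conditional and asymptotic in $d$. They do not restrict verification with few inputs, where GPE performs well~\cite{teuber21}. Theorem~\ref{thm:dense} uses the $1/n$ scaling of hidden layers, and its noise is added after training. Finally, a user who draws a random pruning herself knows that it is equivalent with high probability (Appendix~\ref{apx:students}). Our theorems concern evidence that can be checked without trusting those random choices.

\section{Conclusion and Future Work}
Under the stated hypotheses, wide NNs can have very small equivalent students and yet no small provably equivalent student. This remains true if the compression method and the verifier are designed together. For randomly wired sparse NNs we also located the boundary: cancellation among pairwise interactions can be proven efficiently, while third-order interactions must agree locally.

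The exponents $4$ and $1/(K+3)$ in Theorem~\ref{thm:char} leave a gap, and a characterization up to constant factors remains open. It would also be useful to derive Theorem~\ref{thm:dense} from Hypothesis~\ref{hyp:sat}, and to allow training after the perturbation. On the practical side, Theorem~\ref{thm:char} suggests penalizing differences in third-order interactions when a sparse NN is fine-tuned and must be verified afterwards.

\appendices

\section{Verified Students of Fully Connected NNs}
\label{apx:dense}
\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Put
\[
\kappa=\lfloor d^{\delta/40}\rfloor,\quad q=2\kappa^2,\quad r=\kappa^{-14},\quad\lambda=\kappa^{17}.
\]
For large $d$ we have $n\ge d\ge\kappa^{200}$. Implied constants may depend on $L$ and $\rho$.

Call the coordinates $2,\dots,\kappa+1$ the \emph{block}. Let $w_i\in\mathbb{R}^\kappa$ be the block weights of first-layer neuron $i$, let $\bar w_i$ be their values in the base NN, and put $\xi_i=w_i-\bar w_i$. The \emph{context} consists of the $\bar w_i$ and all parameters of $\cR$ other than the $w_i$. It is independent of the $\xi_i$. It determines $F$, $z_i(t)$, $t_i$, $\gamma_i(t)$ and $\curv(\cR)$. Call neuron $i$ \emph{flat} if $|u_i|<\sqrt r$.

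\emph{Step 1: Regularity.} For a suitable constant $B$, w.h.p.\ the following hold for all $t\in[-1,1]$.
\begin{itemize}
\item[(R1)] At most $Brn$ first-layer neurons have $|z_i(t)|\le r$. At most $Br^{3/2}n$ of these are flat.
\item[(R2)] In each later hidden layer, at most $B\sqrt r\,n$ neurons have a preactivation in $[-\sqrt r,\sqrt r]$ at the input $te_1$.
\item[(R3)] For every row $j$ of $W^1$,
\[
\Big\lVert\frac1n\sum_iW^1_{ji}\,\mathbf 1[z_i(t)>0]\,\xi_i\Big\rVert_\infty\le n^{-1/3}.
\]
\end{itemize}
A noise value lies in a given interval of length $h\ge r$ with probability at most $h/\rho$. Fix $t$ and double the preactivation thresholds in (R1) and (R2). The three events counted there then have probabilities $O(r)$, $O(r^{3/2})$ and $O(\sqrt r)$ per neuron. This uses the noise in the bias, and for flatness also the noise in $u_i$. Given the earlier layers, the events are independent across the neurons of a layer. Since $r^{3/2}n\ge\sqrt n$, Chernoff's bound gives failure probability $\exp(-\Omega(\sqrt n))$. Take a union bound over a grid of mesh $r$. All preactivations are $1$-Lipschitz in $t$, so (R1) and (R2) follow for every $t$.

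For (R3), condition on the context. There are at most $2n+1$ activation patterns of the first layer on the axis. For each pattern, row and block coordinate, Hoeffding's inequality gives failure probability at most $2\exp(-n^{1/3}/2)$.

\emph{Step 2: Expansion around the axis.} Let $x=te_1+y$, where $y$ is supported on the block and $\norm y_1\le r$. Abbreviate $z_i=z_i(t)$, and define
\begin{align*}
\bar h_i&=\sigma(z_i)+\mathbf 1[z_i>0]\,\bar w_i\cdot y,\\
\phi_i&=\sigma(z_i+w_i\cdot y)-\sigma(z_i)-\mathbf 1[z_i>0]\,w_i\cdot y.
\end{align*}
The function $\bar g(x)=F(\bar h)$ depends only on the context. We have $0\le\phi_i\le r$, and $\phi_i=0$ unless $|z_i|\le r$. Put $\gamma_i^*=0$ for flat $i$ and $\gamma_i^*=\gamma_i(t_i)$ otherwise. We claim that
\begin{equation}
g_\cR(x)-\bar g(x)=\sum_i\gamma_i^*\phi_i+O(r^{5/2}+rn^{-1/3}).
\label{eq:expand}
\end{equation}

The true activation of neuron $i$ is $\bar h_i+\phi_i+\mathbf 1[z_i>0]\,\xi_i\cdot y$. The output is $1$-Lipschitz in $\frac1nW^1h$ for the maximum norm. By (R3),
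\[
|g_\cR(x)-F(\bar h+\phi)|\le rn^{-1/3}.
\]

Next, $\partial_iF$ is a sum over $n^{L-1}$ paths, each of which contributes at most $n^{-L}$ in absolute value. Thus $|\partial_iF|\le1/n$. Suppose that $\norm{h-\sigma(z(t))}_\infty\le\sqrt r$. Then each later preactivation is within $\sqrt r$ of its value at $te_1$. By (R2), at most a fraction $LB\sqrt r$ of the paths contain a neuron that changes phase. Hence
\begin{equation}
|\partial_iF(h)-\gamma_i(t)|\le LB\sqrt r/n.
\label{eq:gradient}
\end{equation}
This applies on the whole segment from $\bar h$ to $\bar h+\phi$, since $2r\le\sqrt r$. If $i$ is not flat and $\phi_i\ne0$, then $|t-t_i|\le\sqrt r$, so~\eqref{eq:gradient} also applies to $h=\sigma(z(t_i))$. For such $i$ we get $\partial_iF=\gamma_i^*+O(\sqrt r/n)$ on the segment.

The chain rule with $\sigma'(0)=0$ gives the derivative along the segment at all but finitely many points. Integrate it. By (R1), $\sum_i\phi_i\le Br^2n$, so the non-flat neurons cause an error of $O(r^{5/2})$. The flat neurons contribute at most $Br^{3/2}n\cdot r/n=Br^{5/2}$. This proves~\eqref{eq:expand}.

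\emph{Step 3: The probe.} Let $\chi(t)=\max(0,1-t^2)^2$. For $\psi\in\{0,\pi/2\}$ put
\[
\Psi(t)=\chi(t)\cos(2\pi\lambda t-\psi).
\]
The function $\Psi$ vanishes outside $[-1,1]$ and has a Lipschitz derivative. Two integrations by parts give, for $u\ne0$,
\begin{equation}
\int\sigma(ut+b)\,\Psi''(t)\,dt=|u|\,\Psi(-b/u).
\label{eq:parts}
\end{equation}
Fix an integer $\Lambda=O(\lambda^2)=O(\kappa^{34})$ with $\Lambda\ge\int|\Psi''|$. For $s\in\{0,1\}^\kappa$, place $y_s=(\kappa^2/\lambda)s$ on the block. Then $\norm{y_s}_1\le r$. Put $\nu_i=\gamma_i^*|u_i|\Psi(t_i)$, with $\nu_i=0$ for flat $i$, so that $|\nu_i|\le1/n$. Define $P_s$ by
\[
\Lambda P_s(f)=\sum_i\nu_i+\frac12\sum_\pm\int(f-\bar g)(te_1\pm y_s)\,\Psi''(t)\,dt.
\]
With scale $\Gamma=1/\Lambda$ this is a probe. It is described by the context and $\psi$.

We evaluate it using~\eqref{eq:expand}. The error contributes $O(\Lambda r^{5/2}+\Lambda rn^{-1/3})=O(1/\kappa)$. For non-flat $i$ let $D_i=w_i\cdot y_s/u_i$. The part of $\phi_i$ that is linear in $y$ cancels between the two signs. By~\eqref{eq:parts}, neuron $i$ contributes
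\[
\gamma_i^*|u_i|\big(\tfrac12\Psi(t_i-D_i)+\tfrac12\Psi(t_i+D_i)-\Psi(t_i)\big).
\]
The function $\chi$ is $2$-Lipschitz and $|u_iD_i|\le r$. Replacing $\chi(t_i\pm D_i)$ by $\chi(t_i)$ therefore costs at most $2r/n$, and leaves $\nu_i(\cos(2\pi\lambda D_i)-1)$. Summing over the non-flat neurons gives
\begin{equation}
\Lambda P_s(g_\cR)=\sum_i\nu_i\cos\Big(2\pi\frac{\kappa^2w_i}{u_i}\cdot s\Big)+O(1/\kappa).
\label{eq:cosines}
\end{equation}

\emph{Step 4: Uniform rows.} Condition on the context, and let $i$ be non-flat. Add to each entry of $w_i$ an independent uniform number from $[-2^{-d-1},2^{-d-1}]$. After multiplication by $\kappa^2/u_i$, the entry is uniform on an interval of length at least $\rho\kappa^2$. Its fractional part can thus be coupled with a uniform element of $[0,1)$ so that they differ with probability at most $1/(\rho\kappa^2)$. Do this independently for all entries, and round the uniform elements down to multiples of $1/q$. This defines $A_i$. For flat $i$, draw $A_i$ independently.

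Given the context, the rows are independent and have exactly the distribution of Hypothesis~\ref{hyp:lwe}. The added numbers change the scaled entries by at most $\kappa^22^{-d}/\sqrt r\le1/q$. The coupling fails for a given row with probability at most $1/(\rho\kappa)$. By Markov's inequality, w.h.p.:
\begin{itemize}
\item[(R4)] For all but $n/\sqrt\kappa$ non-flat $i$, each entry of $\kappa^2w_i/u_i-A_i$ is within $2/q$ of an integer.
\end{itemize}
Under (R4), replacing $\kappa^2w_i/u_i$ by $A_i$ changes~\eqref{eq:cosines} by $O(\kappa/q+\kappa^{-1/2})$. Let $v_i$ be $\nu_i/\Lambda$, approximated by a rational within $\Gamma/(n\kappa)$ and kept in $[-\Gamma/n,\Gamma/n]$. We obtain a reading with $\zeta=O(\kappa^{-1/2})\Gamma$.

This reading is certified. Its derivation used only the bounds on the parameters, the agreement of $\cR$ with the context, and (R1)--(R4). All of these can be checked in polynomial time, because the NN has $n^{O(L)}$ linear pieces on the axis.

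\emph{Step 5: Conclusion.} Suppose $\curv(\cR)\ge\tau$. Flat neurons contribute at most $\sqrt r$ to the curvature. Moreover, $\chi\ge9/16$ on $[-\frac12,\frac12]$, and $|\cos|+|\sin|\ge1$. For one of the two values of $\psi$ we thus have
\[
\sum_i|\nu_i|\ge\tfrac9{32}(\tau-\sqrt r).
\]
For large $d$, the margin is then at least $\mu=\tau/8$.

Apply Lemma~\ref{lem:student} with the two probes of the context and $M=d^{C'}$, where $C'$ is a sufficiently large integer constant. Hypothesis~\ref{hyp:lwe} gives $nM$-hardness. The lemma is uniform in the set of probes, so we may average over contexts. Finally, $\mu\Gamma/2=\Omega(\tau\kappa^{-34})$ exceeds $d^{-\delta}$ for large $d$. Hence, w.h.p., every student as in the theorem has more than $\frac\mu{16}C'n\log_2d\ge Cn\log d$ bits.
\end{proof}

\section{Small Students}
\label{apx:students}
\begin{proof}[Proof of Proposition~\ref{prop:students}]
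(a) Each term takes $O(\log d)$ bits. Let $\cT$ be the average of $k$ independent uniformly chosen terms. Both NNs are $1$-Lipschitz for the maximum norm, and $\cI$ has an $\epsilon/4$-net of size $2^{O(d)}$. By Hoeffding's inequality, $k=O(d)$ makes the error smaller than $\epsilon/2$ on the whole net w.h.p.

(b) Sample $k$ neurons of each hidden layer with replacement, and replace averages over a layer by averages over its sample. All activations are at most $d+L$. Fix an input and a neuron $j$ in layer $l+1$. The sample mean of $W^l_{ji}\sigma(z^l_i)$, formed with the teacher's activations, deviates from the full mean by more than $\epsilon/(4L)$ with probability at most $2\exp(-\Omega(k\epsilon^2/d^2))$.

For $k=O(d^3\epsilon^{-2}\log d)$ we can take a union bound over all neurons and an $\epsilon/(8d)$-net of $\cI$. The later layers are $1$-Lipschitz for the maximum norm, so the errors add up to at most $\epsilon/4$ on the net. Both NNs are $d$-Lipschitz, so the error on $\cI$ is at most $\epsilon/2$. Rounding to $O(\log d)$ bits adds at most $\epsilon/4$. The size is $O(k^2\log d)=O(d^7)$.

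For the provable student, note that each matrix $W^l/n$ with $1\le l<L$ has Frobenius norm at most $1$. Keeping its $k$ largest singular values changes it by at most $k^{-1/2}$ in operator norm. Store it as a product of two factors, using $z=\sigma(z)-\sigma(-z)$ in between, and round all parameters to $O(\log d)$ bits. In the norm $\norm{\cdot}_2/\sqrt n$, the teacher's activations are at most $d+L$, and the later layers of both NNs are $2$-Lipschitz. The outputs therefore differ by $O(d/\sqrt k)$. The operator norm bounds can be checked in polynomial time, so this estimate is a proof. Taking $k=O(d^2/\epsilon^2)$ gives size $O(nk\log d)=O(nd^3)$.
\end{proof}

\section{Weight Differences}
\label{apx:weights}
\begin{proof}[Proof of Corollary~\ref{cor:weights}]
For a bounded measurable function $g$ on $[-1,1]^K$, let
\[
\iota(g)=\sum_{|S|=3}\E|\Delta_Sg(z,z')|,
\]
with $z,z'$ independent and uniform. This seminorm is continuous in $L^1$.

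Let $(w,b)\in\Theta$ and $\varphi(z)=w\cdot z+b$, and let $\ell$ be a nonzero affine function. We claim that $g=\ell\cdot\mathbf 1[\varphi>0]$ has $\iota(g)>0$. Assume $w_1w_2w_3\ne0$. If $\iota(g)=0$, then by Fubini's theorem $g$ is almost everywhere a sum of functions that each omit one of $z_1,z_2,z_3$. So $\partial_1\partial_2\partial_3g=0$ as a distribution in the open cube. But, with $\delta_0$ the Dirac distribution,
\[
\partial_1\partial_2\partial_3g=w_1w_2w_3\,\ell\,\delta_0''(\varphi)+c_1\delta_0'(\varphi)
\]
for some constant $c_1$. This is nonzero unless $\ell$ vanishes on the hyperplane. In that case $g=c_2\sigma(\varphi)$ with $c_2\ne0$, and the derivative is $c_2w_1w_2w_3\delta_0'(\varphi)\ne0$. The claim follows.

By compactness, $\iota(\sigma_\theta)\ge c'>0$ on $\Theta$. After decreasing $c'$, there is also $\eta_0>0$ with
\[
\iota(\sigma_{\theta'}-\sigma_\theta)\ge c'\norm{\theta'-\theta}_1
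\]
whenever $\theta\in\Theta$ and $\norm{\theta'-\theta}_1\le\eta_0$. Otherwise there is a sequence of pairs with $\theta'-\theta\to0$ along which $\iota$ of the quotient $(\sigma_{\theta'}-\sigma_\theta)/\norm{\theta'-\theta}_1$ tends to zero. Along a subsequence, $\theta$ and the direction of $\theta'-\theta$ converge. The quotients then converge boundedly almost everywhere to a function $\ell\cdot\mathbf 1[\varphi>0]$ with $\ell\ne0$, which contradicts the claim.

W.h.p.\ no two fields read three common inputs, since $n^2/d^3\to0$, and all but $o(n)$ fields read $K$ distinct inputs. Replace the maximum in the definition of $I$ by an average. For every $f$ with terms bounded by $\Gamma$ this gives
\[
I(f)\ge\frac1n\sum_j\iota(f_j)-o(\Gamma).
\]
Part (a) follows. For (b), take $\Gamma=\max_j\eta_j$. Then $I(f)\ge c'\bar\eta-o(\Gamma)\ge c'\tau\Gamma/2$, and~\eqref{eq:scaled} gives the lower bound because $\Gamma\ge\bar\eta$. The upper bound follows from $|\sigma_{\theta'}-\sigma_\theta|\le\norm{\theta'-\theta}_1$. For (c), use the disjoint union of the two architectures. The difference has $2n$ terms of the form $\pm2\sigma_\theta$ with $\theta\in\Theta$. Hence $I(f)\ge c'$, and~\eqref{eq:scaled} applies with $\Gamma=2$.
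\end{proof}

\end{document}
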